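\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\NP}{\textup{\textsf{NP}}}

\title{Aircraft routing: a short proof of periodicity for maintenance within four days}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In aircraft routing, a fleet has to cover a given set of flights, and each airplane has to be maintained at a base at least once every $\gamma$ days. This note simplifies the proofs of two theorems of Meunier, Parmentier, and Tellache.

The main one concerns instances whose lines of flying are repeated daily: when $\gamma \leq 4$, every such feasible instance has a solution in which each line of flying always has the same successor. We show that this solution can be read directly from three consecutive days of an arbitrary one, with no averaging, matching theory, or linear programming. A small example shows that the statement fails for every $\gamma \geq 5$.

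The other one is the \NP-completeness of the finite-horizon version for every fixed $\gamma \geq 4$. We give a one-step form of their reduction, which also covers $\gamma = 3$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aircraft routing}

An airline that assigns flights to its airplanes has to bring each airplane back to a maintenance base every few days. When the timetable does not change from one day to the next, it is convenient that the connections made at the airports do not change either. Gopalan and Talluri~\cite{GT} studied routings of this kind under a three-day maintenance rule, and Talluri~\cite{Talluri} under a four-day rule.

Meunier, Parmentier, and Tellache~\cite{MPT} pointed out that this convenience could in principle cost feasibility, and proved that it does not for rules of at most four days. Our main purpose is to give a short and elementary proof of their theorem. We also shorten the proof of their hardness result for timetables with a finite horizon. The two proofs are independent of each other.

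\subsection{Periodicity}

We use the model and the terminology of~\cite{MPT}. An instance of the \emph{periodic aircraft routing problem} consists of an Eulerian directed graph $D=(V,A)$, possibly with loops and parallel arcs, a set $B \subseteq V$ of \emph{bases}, and an integer $\gamma \geq 1$. A \emph{solution} is a family of $|A|$ walks, each with a first vertex and no last one, with the following two properties.
\begin{itemize}
    \item Every walk returns to $B$ infinitely often, and two consecutive visits to $B$ are at most $\gamma$ arcs apart.
    \item For every $j \geq 1$, every arc of $D$ is the $j$th arc of exactly one walk.
\end{itemize}
The instance is \emph{feasible} if it has a solution. In the application, vertices are airports and arcs are lines of flying, that is, one-day sequences of flights. A walk is an airplane, which flies its $j$th arc on day $j$.

A solution is \emph{absolutely periodic} if $A$ can be partitioned into closed directed trails so that each walk goes around one of them forever. These partitions are the Maintenance Circuit Decompositions of~\cite{Talluri}.

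\begin{theorem}[{\cite[Theorem 1.1]{MPT}}]\label{thm:periodic}
When $\gamma \leq 4$, every feasible instance of the periodic aircraft routing problem has an absolutely periodic solution.
\end{theorem}

The only earlier proof we know of is the original one, which gives a separate construction for each value of $\gamma$. For $\gamma=4$, it records how often each arc is flown a given number of days after a maintenance, establishes six relations between these frequencies, and passes to a limit by compactness. The limit is a fractional solution of a matching problem in an auxiliary bipartite graph, and total unimodularity provides an integer one. A criterion going back to Talluri~\cite[Proposition 3.1]{Talluri}, proved in~\cite[Lemma 2.2]{MPT} by four rounds of pairing, then yields the trails.

Our proof replaces all these steps, including the criterion, by one observation. Fix a late enough day, and look at the airplanes that fly between two non-base airports on that day. Record the connection with the previous day for those that come from a base, and the connection with the next day for those that go on to a base. Although they are made on two different nights, these connections never conflict, and \emph{any} way of completing them gives an absolutely periodic solution. Pairing entering and leaving arcs is of course classical, and tying the arcs that avoid $B$ to arcs incident to $B$ is already the principle behind Talluri's criterion and the constructions of~\cite{MPT}. What we add is that the pairs need not be searched for, since every solution already contains them.

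The case $\gamma \geq 5$ is left open in~\cite{MPT}. As a complement, we show that the theorem does not extend to it. (We do not address the complexity of deciding feasibility in that case.)

\begin{proposition}\label{prop:five}
For every $\gamma \geq 5$, some feasible instance of the periodic aircraft routing problem has no absolutely periodic solution.
\end{proposition}

\subsection{Finite-horizon}

In the \emph{finite-horizon aircraft routing problem}, we are given
\begin{itemize}
    \item airports, with the number of airplanes initially at each of them,
    \item a subset of the airports, the bases, each with a daily maintenance interval and a maintenance duration,
    \item finitely many \emph{flight legs}, each with an origin, a destination, a departure time, and an arrival time, and
    \item an integer $\gamma$.
\end{itemize}
The question is whether the legs can be partitioned into \emph{routes}, one per airplane. A route starts at the initial airport of its airplane, and each further leg leaves from the destination of the previous one, after its arrival. Each airplane must moreover be maintained at least once every $\gamma$ days. As in~\cite[Section 3]{MPT}, when maintenance takes place at night, this means that at most $\gamma-1$ consecutive nights are spent without it.

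\begin{theorem}\label{thm:hard}
For every fixed $\gamma \geq 3$, deciding the feasibility of the finite-horizon aircraft routing problem is \NP-complete.
\end{theorem}

For $\gamma \geq 4$, this is~\cite[Theorem 1.2]{MPT}. Here the simplification is more modest. We keep from~\cite{MPT} both the disjoint paths problem from which the reduction starts and the idea of distinguishing three groups of airplanes by their maintenance deadlines. (Balancing a graph with a third commodity is a device also used by Vygen~\cite{Vygen}.) By using a single base and letting the airplanes wait on the ground, we avoid their intermediate path partition problem and handle all values of $\gamma$ at once.

\section{Periodicity}\label{sec:periodic}

Call an arc \emph{inner} if it has no endpoint in $B$.

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Take a solution, and fix $j \geq 2$ such that every airplane has visited $B$ before day $j-1$. For an arc $a$, consider the airplane that flies $a$ on day $j$, and let $a^-$ and $a^+$ be the arcs it flies on days $j-1$ and $j+1$. The maps $a \mapsto a^-$ and $a \mapsto a^+$ are injective, because each arc is flown exactly once a day. By the choice of $j$,
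\begin{equation}\label{eq:window}
\text{the walk $a^-,a,a^+$ has no $\gamma$ consecutive vertices outside $B$.}
\end{equation}

We give each arc a successor, which leaves its head. First, for every inner arc $a$:
\begin{enumerate}[label=(\roman*)]
    \item\label{before} if the tail of $a^-$ is in $B$, make $a$ the successor of $a^-$;
    \item\label{after} if the head of $a^+$ is in $B$, make $a^+$ the successor of $a$.
\end{enumerate}
Rule~\ref{before} sends non-inner arcs injectively to inner arcs, while rule~\ref{after} sends inner arcs injectively to non-inner arcs. Hence no arc gets two successors or two predecessors. Since $D$ is Eulerian, each vertex is left with as many entering arcs without a successor as leaving arcs without a predecessor. Pair them arbitrarily.

The successor map is now a permutation $\pi$ of $A$, whose cycles partition $A$ into closed directed trails. The $|A|$ walks $a,\pi(a),\pi^2(a),\ldots$, for $a \in A$, go around these trails and use each arc exactly once a day. They form an absolutely periodic solution provided that none of them has $\gamma$ consecutive vertices outside $B$, which we now check.
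\begin{itemize}
    \item If $\gamma=4$, then by~\eqref{eq:window} at least one rule applies to each inner arc. Its predecessor or its successor is thus not inner, and no walk has three consecutive inner arcs.
    \item If $\gamma=3$, then by~\eqref{eq:window} both rules apply to each inner arc, and no walk has two consecutive inner arcs.
    \item If $\gamma \leq 2$, then any $\gamma$ consecutive vertices of a walk lie on a single arc, and by~\eqref{eq:window} one of them is in $B$. \qedhere
\end{itemize}
\end{proof}

From $\gamma=5$ on, an inner arc may lie between two other inner arcs, and the two rules say nothing about it. The next construction shows that alternating between two patterns of connections can then be unavoidable.

\begin{proof}[Proof of Proposition~\ref{prop:five}]
Let $b$ be the only base. Join it to a vertex $z$ by two internally disjoint directed paths: a \emph{short} one with $\gamma-4$ arcs and a \emph{long} one with $\gamma-2$ arcs. For $i \in \{0,1\}$, add a vertex $w_i$, the arcs $(z,w_i)$ and $(w_i,b)$, and a loop at $w_i$. The resulting graph is Eulerian.

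Suppose that there is an absolutely periodic solution. The trail containing the loop at $w_i$ visits $b$, so it traverses $(z,w_i)$, the loop, and $(w_i,b)$ consecutively. As this holds for both values of $i$, the trail containing the long path needs three more arcs to return to $b$. This makes $\gamma+1$ arcs between two consecutive visits, a contradiction.

We now build a solution, reading the indices of the $w_i$ modulo $2$. For each $t \in \mathbb{Z}$, schedule two trips from $b$ to $b$, each with $\gamma$ arcs and each leaving $z$ on day $t$:
\begin{itemize}
    \item $P_t$ follows the short path, goes to $w_t$, flies the loop twice, and returns to $b$;
    \item $Q_t$ follows the long path, goes to $w_{t+1}$, and returns to $b$ at once.
\end{itemize}
These trips use every arc exactly once a day. This is clear for the arcs of the two paths and for those leaving $z$. For the other arcs, let $t$ range over the integers congruent to $i$. The loop at $w_i$ is flown by $P_t$ on days $t+1$ and $t+2$, and the arc $(w_i,b)$ is flown by $Q_{t+1}$ on day $t+2$ and by $P_t$ on day $t+3$. Concatenating the two trips that end on each day with the two that start on the next, and keeping only the days $1,2,\ldots$, we get a solution.
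\end{proof}

The loops are not essential. Take three copies of this instance and, for each $i$, replace the loops at the three copies of $w_i$ by a directed triangle on these vertices. Starting the trips above from each of the three bases, with two triangle arcs in place of the two traversals of a loop, gives a solution. An absolutely periodic solution would partition the arcs into trips from $B$ to $B$ with at most $\gamma$ arcs each. Only the three trips starting with a short path could use triangle arcs, and each could use at most two, from the same triangle. Covering both triangles would require four such trips.

\section{Complexity of the finite-horizon version}\label{sec:complexity}

We rely on the following result of Even, Itai, and Shamir~\cite{EIS}; see also~\cite[Theorem 19.7]{KV}. Given an acyclic directed graph $D'=(V',A')$, vertices $s_1 \neq t_1$ and $s_2 \neq t_2$, and nonnegative integers $d_1,d_2 \leq |A'|$, it is \NP-complete to decide whether $D'$ contains $d_1$ paths from $s_1$ to $t_1$ and $d_2$ paths from $s_2$ to $t_2$, all pairwise arc-disjoint.

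\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The routes form a certificate, so the problem is in \NP. Given an instance of the disjoint paths problem above, we extend $D'$ to a graph $G$ with one new vertex $b$. For $i \in \{1,2\}$, add $d_i$ arcs $(b,s_i)$ and $d_i$ arcs $(t_i,b)$, said to be of \emph{class $i$}. Then, for each $v \in V'$, add just enough arcs $(b,v)$ or $(v,b)$, of \emph{class $3$}, to make its in- and outdegrees equal. Those of $b$ are then equal too.

The airports are the vertices of $G$. The only base is $b$, where maintenance is available every night and takes the whole night. There are $\deg^+(b)$ airplanes, all initially at $b$. The legs are the arcs of $G$, scheduled as follows.
\begin{itemize}
    \item The arcs of class $i$ leaving $b$ are flown in the morning of day $i$.
    \item The arcs of $A'$ are flown one after the other in the afternoon of day $3$, sorted according to a topological order of their tails.
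    \item The arcs of class $k$ entering $b$ are flown in the evening of day $k+\gamma-1$, before the night begins.
\end{itemize}
The horizon runs from day $0$ to day $\gamma+3$. This construction takes polynomial time.

Since $\gamma \geq 3$, the three groups of legs are flown in the order listed. No airplane can therefore leave $b$ twice or enter it twice, and by counting, each does both exactly once. It follows that the partitions of the legs into routes are exactly the partitions of the arcs of $G$ into directed cycles through $b$. An airplane that leaves $b$ by an arc of class $i$ and returns by an arc of class $k$ spends $k+\gamma-1-i$ consecutive nights away, and all other nights at $b$. It thus meets the maintenance requirement if and only if $k \leq i$.

Suppose that the routing instance is feasible. The $d_1$ airplanes leaving by class $1$ return by class $1$, and so they use all the returning arcs of that class. The $d_2$ airplanes leaving by class $2$ must then return by class $2$. Deleting $b$ from these $d_1+d_2$ routes gives the required paths in $D'$.

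Suppose conversely that these paths exist. Close each path from $s_i$ to $t_i$ into a cycle with its own two arcs of class $i$. The remaining arcs of $G$ have equal in- and outdegrees at every vertex, so they can be partitioned into directed cycles. As $D'$ is acyclic, each of these cycles goes through $b$, and it does so with two arcs of class $3$. Every cycle obtained has $k=i$, so the routing instance is feasible.
\end{proof}

\end{document}
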